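# Feasibility of the Maximum Entropy Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The leave-one-out kernel estimates of a distribution function at the $n$ sample points form a vector in a permutohedron. The maximum entropy approach to bandwidth selection takes the uniform distribution on this polytope as its target. This paper determines when an independent sample can reach the target, and how close it can come, if the density, the kernel and the bandwidth may all be chosen freely.

The target can be reached if and only if $n\le3$. For $n=3$ this happens for exactly one density and one kernel, up to location and scale, and both are ratios of hyperbolic functions. For $n\ge4$ the smallest possible loss of entropy is of exact order $n^{1/5}$.

Data-driven bandwidths cannot improve this order. With high probability, the whole curve traced by the estimates as the bandwidth varies stays in a non-random set that occupies a fraction $O(e^{-cn^{1/5}})$ of the polytope. No smoothness or moment conditions are needed.

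## 1 Introduction

Consider $n\ge2$ independent observations $X_1,\dots,X_n$ with common density $f$ and distribution function (d.f.) $F$. Given a symmetric density $k$ with d.f. $K$ and a bandwidth $b>0$, put $k_b(x)=k(x/b)/b$ and $K_b(x)=K(x/b)$. The kernel density estimate and the leave-one-out probability integral transforms are
$$
\hat f(x;b)=\frac1n\sum_{j=1}^nk_b(x-X_j),\qquad V_i(b)=\frac1{n-1}\sum_{j\ne i}K_b(X_i-X_j).\tag{1}
$$
Oryshchenko (2016) observed that $V(b)=(V_1(b),\dots,V_n(b))$ lies in $\Pi_n$, the convex hull of the permutations of $(0,1,\dots,n-1)/(n-1)$. He proposed that the ideal bandwidth is one which gives $V(b)$ the maximum entropy distribution, namely the uniform distribution $\mathcal U_n$ on $\Pi_n$. His indirect maximum entropy (iMaxEnt) estimators match the marginal distribution of $V_i(b)$ to that of $\mathcal U_n$.

That paper calls the ideal bandwidth possibly infeasible and aims at approximate uniformity. Its Figure 2 shows a Gaussian example with $n=3$ in which $V(b)$ looks uniform. This suggests two questions which it does not pose. Is there any density, kernel and bandwidth for which $V(b)$ is exactly uniform? If not, how close can $V(b)$ get?

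For a random element $V$ of $\Pi_n$, closeness is measured here by the *entropy deficit* and the *overlap*,
$$
\Delta(V)=\ln\operatorname{Vol}(\Pi_n)-h(V),\qquad \Omega(V)=\inf_{E}\,\{P(V\notin E)+\mathcal U_n(E)\},
$$
where $E$ ranges over Borel sets. The deficit is the relative entropy of the law of $V$ with respect to $\mathcal U_n$, and $1-\Omega(V)$ is their total variation distance. Let $\Delta_n^*$ be the infimum of $\Delta(V(b))$, and $\Omega_n^*$ the supremum of $\Omega(V(b))$, over all $f$, $k$ and $b$. It is shown below that exact uniformity is attainable for $n\le3$, whereas for all $n\ge4$
$$
c\,n^{1/5}\le\Delta_n^*\le14\,n^{1/5},\qquad \tfrac12e^{-14n^{1/5}}\le\Omega_n^*\le e^{-cn^{1/5}},\tag{2}
$$
with an absolute constant $c>0$. The main work is the impossibility half of (2). It must cover rough densities and heavy-tailed kernels that change with $n$, for which the usual asymptotic expansions are unavailable.

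The closest earlier results concern paired comparisons. The vector $(n-1)V(b)$ lists the expected scores in a tournament where player $i$ beats player $j$ with probability $K_b(X_i-X_j)$. Logistic and Gaussian kernels give the Bradley–Terry and Thurstone models. Joe (1988) and Aldous and Kolesnik (2022) study which score vectors such models can produce, whereas the issue here is which *distributions* of score vectors independent strengths can produce. The comparison of ordered scores with an integrated random walk, used in Appendix A, is familiar for integer score sequences; see Donderwinkel and Kolesnik (2024). The easier half of Lemma 3 is akin to the observation of Hjort and Walker (2001) that a kernel d.f. with the bandwidth optimal for density estimation leaves the confidence bands around the empirical d.f. The two leading terms in Lemma 4 parallel those in the Kullback–Leibler loss of a kernel estimator (Hall, 1987).

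Section 2 states the results and Section 3 concludes. Estimates for $\mathcal U_n$ and all proofs are collected in the appendices.

**Notation.** Volumes and the differential entropy $h$ on $\Pi_n$ refer to the first $n-1$ coordinates, and $h=-\infty$ for a law without a density. The polytope $(n-1)\Pi_n$ has volume $n^{n-2}$ (Postnikov, 2009, Section 2). It consists of the vectors in which any $m$ coordinates sum to at least $\binom m2$, with equality for $m=n$ (Rado, 1952). Order statistics are written $x_{(1)}\le\dots\le x_{(n)}$, and $\tilde x=(x_1-x_n,\dots,x_{n-1}-x_n)$. The letters $c$ and $C$ denote positive absolute constants which may differ between statements.

## 2 Main results

### 2.1 Assumptions

**Assumption 1.** $X_1,\dots,X_n$ are independent with a common density $f$.

**Assumption 2.** The kernel $k$ is a bounded probability density with $k(-x)=k(x)$.

The extrema $\Delta_n^*$ and $\Omega_n^*$ are taken over all pairs $(f,k)$ satisfying these assumptions and all $b>0$.

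### 2.2 Samples with uniform leave-one-out estimates

If dependence is allowed, the target can always be reached. Choose $T$ uniformly from the $n^{n-2}$ trees on $\{1,\dots,n\}$. Given $T$, let $Y_n=0$ and let the differences $Y_i-Y_j$ across the edges of $T$ be independent with density $k_b$. Then $\tilde Y$ has density
$$
q_b(x)=n^{2-n}\sum_T\prod_{\{i,j\}\in T}k_b(x_i-x_j),\qquad x_n=0.
$$
The same formula defines $q_b$ as a symmetric, translation invariant function on $\mathbb R^n$. Mixtures over trees of this kind have been used as likelihoods by Jebara (2008).

**Lemma 1.** *Let Assumption 2 hold, and let $V(b)$ be computed from an arbitrary random vector $X\in\mathbb R^n$. Then $\Delta(V(b))$ is the relative entropy of the law of $\tilde X$ with respect to that of $\tilde Y$, and $1-\Omega(V(b))$ is their total variation distance. In particular, $V(b)$ is uniform on $\Pi_n$ if and only if $\tilde X$ has density $q_b$.* □

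For one kernel the sum over trees factorises. The result is a continuous relative of the product formulae of Bousquet-Mélou and Chapuy (2012) for trees embedded in the integers.

**Lemma 2.** *If $k(x)=e^{-|x|}/2$ and $\hat f$ is computed from $x_1,\dots,x_n$, then*
$$
q_b(x)=k_b(x_{(n)}-x_{(1)})\prod_{i=2}^{n-1}\hat f(x_{(i)};b).\qquad\square
$$

### 2.3 Exact feasibility

Let $\theta=\arccos(1/3)$ and define the probability densities
$$
f^\circ(x)=\sqrt{\frac23}\;\frac{\cosh\theta x}{\cosh\pi x},\qquad k^\circ(x)=\sqrt2\;\frac{\sinh\theta x}{\sinh\pi x}.\tag{3}
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For $n=2$, $V(b)$ is uniform if and only if $X_1-X_2$ has density $k_b$.*

*(b) For $n=3$, $V(b)$ is uniform if and only if, for some $\mu\in\mathbb R$ and $\tau>0$ and almost every $x$,*
$$
f(x)=\tau^{-1}f^\circ\big((x-\mu)/\tau\big),\qquad k_b(x)=\tau^{-1}k^\circ(x/\tau).
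$$

*(c) For $n\ge4$, $V(b)$ is never uniform. Moreover, $\Omega_n^*\le1-1/(6n^6)$.* □

The densities (3) are smooth and have exponential tails, with variances $1/2$ and $3/4$. If both are rescaled to unit variance, the exact bandwidth is $\sqrt{3/2}\approx1.22$. This is close to the value $1.25$ in the Gaussian example of Oryshchenko (2016), although by (b) no bandwidth makes that example exactly uniform.

### 2.4 Approximate feasibility

When $f$ and $k$ are arbitrary, the value of $b$ says nothing about the amount of smoothing. A scale-free substitute is $\omega(b)\ge0$, defined by
$$
\omega(b)^2=\sup_x\,E\big[K_b(X_1-X_2)\,\mathbf 1\{X_1\le x<X_2\}\big].
$$
The function $\omega$ is continuous and non-decreasing, with limits $0$ at zero and $8^{-1/2}$ at infinity (Appendix B). In regular cases it is comparable to the largest fraction of the population within one bandwidth.

**Lemma 3.** *Let Assumptions 1 and 2 hold, fix $b_0>0$, and write $\omega=\omega(b_0)$. With suitable absolute constants $c$ and $C$, put*
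$$
p^+=Cn^4\exp(-cn\omega^4),\qquad p^-=Cn^4\exp\big(-c\min(\omega^{-1},n^{1/3})\big).
$$
*There are non-random closed sets $E^+,E^-\subset\Pi_n$ such that*

*(a) $\mathcal U_n(E^+)\le p^+$ and $P\big(V(b)\in E^+\text{ for all }b\ge b_0\big)\ge1-p^+$;*

*(b) $\mathcal U_n(E^-)\le p^-$ and $P\big(V(b)\in E^-\text{ for all }0<b\le b_0\big)\ge1-p^-$.* □

Both parts are proved by examining the slack in Rado's inequalities as a function of $m$. Under $\mathcal U_n$ the slack behaves like an integrated random walk. With a large bandwidth it is too big for such a walk. With a small bandwidth it is too predictable, at about $1/\omega$ separate places. The two effects balance at $\omega=n^{-1/5}$.

**Theorem 2.** *There are absolute constants $c,C$ such that, whenever Assumptions 1 and 2 hold, some closed set $E\subset\Pi_n$, depending only on $n$, $f$ and $k$, satisfies*
$$
\mathcal U_n(E)\le Ce^{-cn^{1/5}},\qquad P\big(V(b)\in E\text{ for all }b>0\big)\ge1-Ce^{-cn^{1/5}}.\qquad\square
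$$

The next lemma shows that the exponent $1/5$ cannot be increased.

**Lemma 4.** *Let Assumption 1 hold with $f$ twice continuously differentiable on $\mathbb R$, positive on $(0,1)$ and zero elsewhere. If $k(x)=e^{-|x|}/2$, then for all $n\ge2$ and $b>0$,*
$$
\Delta(V(b))\le nb^4\int_0^1\frac{f''(x)^2}{f(x)}\,dx+\frac1b+\ln\frac1{2b}.\qquad\square
$$

**Theorem 3.** *The bounds (2) hold for all $n\ge4$. Those involving the constant $14$ are met by the $\mathrm{Beta}(5,5)$ density with $k(x)=e^{-|x|}/2$ and $b=n^{-1/5}/9$.* □

### 2.5 Remarks on data-driven bandwidths

Theorem 2 controls all bandwidths at once, so it applies to any random bandwidth $\hat b_n>0$. It gives $\Omega(V(\hat b_n))\le2Ce^{-cn^{1/5}}$. Thus no selection rule, direct or indirect, can prevent the law of $V(\hat b_n)$ from becoming asymptotically singular to $\mathcal U_n$. Lemma 3 also restricts the rules which can attain the best order.

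**Corollary 1.** *Let Assumptions 1 and 2 hold with $f$ and $k$ fixed, $f$ bounded and $\int x^2k(x)\,dx<\infty$. Let $\hat b_n>0$ be arbitrary random bandwidths.*

*(a) If $\Delta(V(\hat b_n))=O(n^{1/5})$, then $n^{1/5}\hat b_n$ and its reciprocal are bounded in probability.*

*(b) If $n^{1/4}\hat b_n$ is bounded in probability, then $\liminf_n n^{-1/4}\Delta(V(\hat b_n))>0$.* □

Part (b) covers the order $n^{-1/4}$ which Oryshchenko (2016, Section 2.4) predicts for the iMaxEnt bandwidth.

## 3 Concluding remarks

An independent sample can have uniform leave-one-out estimates only if $n=2$, or if $n=3$ and the density and kernel are those in (3). In larger samples the unavoidable loss of entropy has order $n^{1/5}$. This is only $n^{-4/5}$ per observation, but it separates the two joint distributions almost completely. The results concern the joint distribution and do not dispute the practical performance of rules based on the marginal.

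The proofs give very small values of $c$, so the lower bounds identify rates and are not numerically useful at ordinary sample sizes. Whether $n^{-1/5}\Delta_n^*$ converges, and which kernel is asymptotically best, is not settled here.

# Appendices

## A Uniform distribution over a regular permutohedron

For $v\in\Pi_n$ let $s=(n-1)v$ and define
$$
\eta_m=s_{(m)}-(m-1),\qquad Z_m(v)=\sum_{i=1}^m\eta_i,\qquad M(v)=\max_m|\eta_m|.
$$
Thus $Z_m$ is the slack in the $m$th inequality of Rado, $Z_0=Z_n=0$, and $|Z_m-Z_{m'}|\le M|m-m'|$.

**Lemma A.1.** *(a) For $0\le x\le2n$, $\ \mathcal U_n(M\ge x)\le2n^{3/2}e^{-x^2/(16n)}$.*

*(b) Let $\ell,\delta>0$, let $0\le m_0<\dots<m_{2J}\le n$ be integers with $m_j-m_{j-1}\ge\ell/2$, and let $d_0,\dots,d_{2J}$ be real numbers. Then*
$$
\mathcal U_n\Big(\sum_{j=0}^{2J}|Z_{m_j}-d_j|\le\delta J\ell^{3/2}\Big)\le n^{3/2}(40\delta)^J.\qquad\square
$$

**Proof.** Consider the spacings $\xi_m=s_{(m+1)}-s_{(m)}$, $1\le m<n$, for which $\xi_m-1=\eta_{m+1}-\eta_m$. Under $\mathcal U_n$ the vector $(s_{(i)})_{i<n}$ is uniform on a set of volume $n^{n-2}/n!$. The affine map from it to $(s_{(n)}-s_{(i)})_{i<n}$ has determinant $\pm n$, and the further map to the spacings has determinant $\pm1$.

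The spacings therefore have constant density $n!/n^{n-1}$ on a set where $\xi_m\ge0$ and $\sum\xi_m\le n-1$. This density is at most $n!\,e^{n-1}/n^{n-1}\le n^{3/2}$ times the density of $n-1$ independent standard exponential variables. At the cost of a factor $n^{3/2}$, probabilities of events defined by the spacings may be computed under that law.

(a) Since $\sum\eta_m=0$,
$$
M\le\max_m\eta_m-\min_m\eta_m\le2\max_{m<n}\Big|\sum_{i\le m}(\xi_i-1)\Big|.
$$
A standard exponential variable $\xi$ satisfies $\ln Ee^{\lambda(\xi-1)}\le\lambda^2$ for $|\lambda|\le1/2$. Doob's maximal inequality with $\lambda=\pm x/(4n)$ gives the claim.

(b) For $i=1,\dots,J$ write $(p,q,r)=(m_{2i-2},m_{2i-1},m_{2i})$. Summation by parts gives
$$
\Gamma_i:=\frac{Z_r-Z_q}{r-q}-\frac{Z_q-Z_p}{q-p}=\sum_{p<m<r}w_m(\xi_m-1),
$$
where $w$ interpolates linearly between $w_p=0$, $w_q=1$ and $w_r=0$.

Under the exponential law the $\Gamma_i$ are independent and log-concave, with variances $\sum w_m^2\ge(r-p)/3\ge\ell/3$. A log-concave density on the line is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). So the joint density of the $\Gamma_i$ is at most $(3/\ell)^{J/2}$.

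The absolute coefficients of each $Z_{m_j}$ in $\Gamma_1,\dots,\Gamma_J$ sum to at most $4/\ell$. The event in (b) therefore confines $(\Gamma_i)$ to a fixed ball of radius $4\delta J\sqrt\ell$ in the $1$-norm. This ball has volume $(8\delta J\sqrt\ell)^J/J!\le(8e\delta\sqrt\ell)^J$, and $8\sqrt3\,e<40$. ■

## B Proofs

**Proof of Lemma 1.** The argument computes a volume through the gradient of a convex function, as in Gromov (1990). Fix $x_n=0$ and define $S:\mathbb R^{n-1}\to\mathbb R^{n-1}$ by $S_i(x)=\sum_{j\ne i}K_b(x_i-x_j)$, $i<n$. Then $S(\tilde X)$ consists of the first $n-1$ coordinates of $(n-1)V(b)$. Since $K_b(z)+K_b(-z)=1$, Rado's inequalities hold, and $S$ takes values in the projection $\mathcal P$ of $(n-1)\Pi_n$.

The map $S$ is the gradient of the convex function
$$
\sum_{i<j}\Big(x_j+\int_0^{x_i-x_j}K_b(z)\,dz\Big).
$$
Each fibre $S^{-1}(y)$ is thus convex, and its cardinality $N(y)$ is $0$, $1$ or $\infty$.

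Also, $S$ is Lipschitz. Its derivative is almost everywhere the Laplacian matrix with edge weights $k_b(x_i-x_j)$, with row and column $n$ removed. By the matrix-tree theorem its determinant is $n^{n-2}q_b(x)$. The area formula (Evans and Gariepy, 1992, Section 3.3) gives, for Borel $g\ge0$,
$$
n^{n-2}\int g(S(x))\,q_b(x)\,dx=\int_{\mathcal P}g(y)N(y)\,dy.
$$
Taking $g=1$ yields $\int_{\mathcal P}N=n^{n-2}=\operatorname{Vol}(\mathcal P)$. Hence $N\le1$ almost everywhere, and then $N=1$ almost everywhere on $\mathcal P$. The formula now says that $S(\tilde Y)$ is uniform on $\mathcal P$.

Let $\mathcal P_0\subset\{N=1\}$ be a Borel set of full measure in $\mathcal P$. Then $S$ is a Borel isomorphism from $S^{-1}(\mathcal P_0)$ onto $\mathcal P_0$, and the complement of $S^{-1}(\mathcal P_0)$ is null for $\tilde Y$. Relative entropy and total variation are preserved by Borel isomorphisms. On a set that is null for the reference law, they depend on the other law only through its total mass there. The lemma follows. ■

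**Proof of Lemma 2.** Assume $x_1\le\dots\le x_n$. Put $w_{ij}=e^{-|x_i-x_j|/b}$, $L_i=\sum_{j<i}w_{ij}$ and $R_i=\sum_{j>i}w_{ij}$, so that
$$
L_i=w_{i-1,i}(1+L_{i-1}),\qquad R_{i-1}=w_{i-1,i}(1+R_i).\tag{B.1}
$$
By the matrix-tree theorem, $\sum_T\prod w_{ij}$ is the product of the pivots when vertices $n,n-1,\dots,2$ are eliminated from the Laplacian. The pivot at a vertex is the sum of its current edge weights. Eliminating it adds to each remaining edge $\{j,l\}$ the product of the vertex's weights to $j$ and to $l$, divided by the pivot.

The claim is that, when vertices $1,\dots,i$ remain, the edge $\{j,l\}$ has weight $w_{jl}+\alpha_iw_{ji}w_{li}$, where $\alpha_i=R_i/(1+L_i)$. This holds for $i=n$. If it holds for $i$, the pivot at $i$ is $(1+\alpha_i)L_i$, and the new weights are
$$
w_{jl}+\Big(\alpha_i+\frac{1+\alpha_i}{L_i}\Big)w_{ji}w_{li}
=w_{jl}+\frac{1+R_i}{L_i}\,w_{i-1,i}^2\,w_{j,i-1}w_{l,i-1}.
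$$
By (B.1) this is the claim for $i-1$. Using (B.1) again, the product of the pivots telescopes:
$$
\prod_{i=2}^n\frac{L_i(1+L_i+R_i)}{1+L_i}=w_{1n}\prod_{i=2}^{n-1}(1+L_i+R_i).
$$
Since $1+L_i+R_i=2nb\,\hat f(x_i;b)$, multiplication by $n^{2-n}(2b)^{1-n}$ completes the proof. ■

**Proof of Theorem 1.** Part (a) is Lemma 1 with $n=2$. For the rest, let $\phi$ and $\psi$ be the characteristic functions of $f$ and $k_b$. The function $\psi$ is real and even, tends to zero at infinity, and satisfies $|\psi(t)|<1$ for $t\ne0$.

(b) By Lemma 1, uniformity is equivalent to
$$
3\phi(t_1)\phi(t_2)\phi(t_3)=\psi(t_1)\psi(t_2)+\psi(t_1)\psi(t_3)+\psi(t_2)\psi(t_3)\quad\text{whenever }t_1+t_2+t_3=0.\tag{B.2}
$$
Suppose (B.2) holds. Let $A\in(0,\infty]$ be the first positive zero of $\psi$, and put $r=|\phi|/\psi$ on $(-A,A)$. The choice $(t,-t,0)$ gives
$$
1/\psi=(3r^2-1)/2.\tag{B.3}
$$
So $r=\cosh\rho$ on $[0,A)$, where $\rho$ is continuous, $\rho(0)=0$ and $\rho>0$ on $(0,A)$.

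Let $s,t>0$ with $s+t<A$. Take moduli in (B.2) at $(s,t,-s-t)$, divide by $\psi(s)\psi(t)\psi(s+t)$, and use (B.3). This gives
$$
r(s)^2+r(t)^2+r(s+t)^2-2r(s)r(t)r(s+t)=1.
$$
Solving the quadratic, $r(s+t)=\cosh(\rho(s)\pm\rho(t))$. The two roots are distinct throughout the connected set of pairs $(s,t)$ considered, so the sign is constant. The minus sign would give $r(2s)=1$, which is impossible.

Thus $\rho$ is additive, and $\rho(t)=\tau t/2$ on $[0,A)$ for some $\tau>0$. By (B.3), $\psi$ cannot then vanish at a finite $A$, so $A=\infty$. Now (B.2) shows that $\phi/|\phi|$ is a continuous character of $\mathbb R$. Consequently, for some $\mu$,
$$
\psi(t)=\frac4{1+3\cosh\tau t},\qquad\phi(t)=e^{\mathrm i\mu t}\,\frac{4\cosh(\tau t/2)}{1+3\cosh\tau t}.\tag{B.4}
$$

Conversely, these functions satisfy (B.2), because $4\prod_j\cosh(\tau t_j/2)=1+\sum_j\cosh\tau t_j$ when $\sum_jt_j=0$. It remains to invert them. For $0<\theta<\pi$ (Gradshteyn and Ryzhik, 2007, 3.981),
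$$
\int_{\mathbb R}e^{\mathrm itx}\frac{\sinh\theta x}{\sinh\pi x}\,dx=\frac{\sin\theta}{\cosh t+\cos\theta},\qquad
\int_{\mathbb R}e^{\mathrm itx}\frac{\cosh\theta x}{\cosh\pi x}\,dx=\frac{2\cos(\theta/2)\cosh(t/2)}{\cosh t+\cos\theta}.
$$
When $\cos\theta=1/3$, one has $\sin\theta=2\sqrt2/3$ and $\cos(\theta/2)=\sqrt{2/3}$. So (B.4) with $\tau=1$ and $\mu=0$ gives the characteristic functions of $k^\circ$ and $f^\circ$.

(c) Put $\epsilon=n^{-2}$ and let $t$ be the largest solution of $|\psi(t)|=\epsilon$. Then $|\psi(2t)|\le\epsilon$. Define $\chi_1(x)=e^{\mathrm it(x_1-x_2)}$ and $\chi_2(x)=e^{\mathrm it(x_3-x_4)}$.

A forest on $\{1,\dots,n\}$ with components of sizes $n_1,\dots,n_m$ is contained in exactly $n^{m-2}n_1\cdots n_m$ trees (Moon, 1970, Chapter 6). Hence $T$ contains a given edge with probability $2/n$, and two given disjoint edges with probability $4/n^2$. Since $E[\chi_1(Y)\mid T]$ is $\psi(t)$ raised to the distance between vertices $1$ and $2$, and similarly for $\chi_2$,
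$$
|E\chi_1(Y)\,E\chi_2(Y)|\le(2\epsilon/n+\epsilon^2)^2\le4\epsilon^2/n^2+2\epsilon^3.
$$

Given $T$, write $Y_1-Y_2+Y_3-Y_4$ as a combination of the edge differences. The coefficients lie in $\{0,\pm1,\pm2\}$. Call an edge active if its coefficient is non-zero. Each of the vertices $1,2,3,4$ lies on an active edge, so there are at least two active edges.

There are exactly two if and only if $T$ contains both $\{1,2\}$ and $\{3,4\}$, or both $\{1,4\}$ and $\{2,3\}$. These events are disjoint because $T$ has no cycle, and on each of them $E[\chi_1(Y)\chi_2(Y)\mid T]=\epsilon^2$. Otherwise this conditional expectation has modulus at most $\epsilon^3$. Therefore
$$
\big|E[\chi_1(Y)\chi_2(Y)]-E\chi_1(Y)\,E\chi_2(Y)\big|\ge4\epsilon^2/n^2-3\epsilon^3=n^{-6}.
$$
With $X$ in place of $Y$ the left side is zero. By Lemma 1, this replacement changes each of the three expectations by at most $2(1-\Omega(V(b)))$. Hence $6(1-\Omega(V(b)))\ge n^{-6}$. ■

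**Proof of Lemma 3.** Write $X_i=Q(U_i)$, where $Q$ is the quantile function of $F$ and the $U_i$ are independent and uniform on $(0,1)$. For $0<u<v<1$ and $0\le t\le1$ put
$$
\kappa_b(u,v)=K_b(Q(u)-Q(v)),\qquad a_b(t)=\int_0^t\!\!\int_t^1\kappa_b(u,v)\,dv\,du,
$$
and set $\kappa_0=0$. The function $\kappa_b(u,v)$ is non-decreasing in $u$ and non-increasing in $v$. Because $Q$ is strictly increasing, it is also continuous and non-decreasing in $b\ge0$, with limit $1/2$ at infinity. As $\omega(b)^2=\max_ta_b(t)$, the properties of $\omega$ stated in Section 2.4 follow by dominated convergence.

Let $N(t)=\#\{i:U_i\le t\}$. The $V_i(b)$ are ordered like the $U_i$, and each pair among the lowest $N(t)$ observations contributes $1$ to the sum of their scores $(n-1)V_i(b)$. Hence
$$
Z_{N(t)}(V(b))=W_b(t):=\sum_{i,j:\;U_i\le t<U_j}\kappa_b(U_i,U_j).\tag{B.5}
$$
This $U$-statistic is non-decreasing in $b$ and has mean $n(n-1)a_b(t)$.

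The following inequality is due to Arcones (1995). There is an absolute constant $c_1\in(0,1]$ such that, if $W=\sum_{i<j}g(U_i,U_j)$ with $g$ symmetric, $|g|\le1$ and $\operatorname{Var}E[g(U_1,U_2)\mid U_1]\le\sigma^2$, then
$$
P(|W-EW|\ge n^2x)\le4\exp\Big(-\frac{c_1nx^2}{\sigma^2+x}\Big),\qquad x>0.\tag{B.6}
$$

(a) Choose $t$ with $a_{b_0}(t)=\omega^2$, so that $EW_{b_0}(t)\ge n^2\omega^2/2$. By (B.6), $W_{b_0}(t)\ge n^2\omega^2/4$ except with probability at most $4e^{-c_1n\omega^4/32}$. On this event (B.5) gives $nM(V(b))\ge n^2\omega^2/4$ for all $b\ge b_0$. Take $E^+=\{M\ge n\omega^2/4\}$ and apply Lemma A.1(a).

(b) Set
$$
\epsilon=e^{-16}/200,\qquad\gamma=c_1\epsilon^2/48,\qquad J=\big\lfloor\gamma\min(\omega^{-1},n^{1/3})\big\rfloor.
$$
It suffices to bound both exceptional probabilities by $Cn^4e^{-J}$, so assume $J\ge1$. Put $\ell=n/(2J)$, $t_j=j/(2J)$ and $d_j(b)=EW_b(t_j)$ for $0\le j\le2J$. Note that
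$$
J\omega\le\gamma\le1/8,\qquad\ell\ge J^2/(2\gamma^3).\tag{B.7}
$$

*Step 1: one bandwidth.* For each fixed $b\le b_0$,
$$
P\Big(\sum_j|W_b(t_j)-d_j(b)|\ge\epsilon J\ell^{3/2}\Big)\le4e^{-J}.\tag{B.8}
$$
To prove this, note that the terms $j=0$ and $j=2J$ vanish. Fix signs for the others, and let $g$ be the symmetric kernel of the $U$-statistic $\sum_j\pm W_b(t_j)$. Monotonicity of $\kappa_b$ gives
$$
\kappa_b(u,v)\,(v-u)^2/4\le a_b\big((u+v)/2\big)\le\omega^2.\tag{B.9}
$$
In particular $\kappa_b(u,v)(v-u)\le2\omega$. At most $1+2J(v-u)$ of the $t_j$ lie in $[u,v)$, so $|g|\le1/2+4J\omega\le1$.

Next, $|E[g(U_1,U_2)\mid U_1=u]|\le\sum_j\lambda_j(u)+\sum_j\bar\lambda_j(u)$, where
$$
\lambda_j(u)=\mathbf 1\{u\le t_j\}\int_{t_j}^1\kappa_b(u,v)\,dv,\qquad\bar\lambda_j(u)=\mathbf 1\{u>t_j\}\int_0^{t_j}\kappa_b(v,u)\,dv.
$$
The function $\lambda_j$ is non-decreasing on $(0,t_j]$ and has integral $a_b(t_j)\le\omega^2$. By (B.9) it is bounded by $\int_0^\infty\min(1,4\omega^2/y^2)\,dy=4\omega$. Therefore $\int\lambda_j^2\le4\omega^3$, and
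$$
\sum_{1\le i<j}\int\lambda_i\lambda_j\le\omega^2\sum_{1\le i<j}\lambda_j(t_i)\le2J\omega^2\int\lambda_j\le2J\omega^4.
$$
Summing over $j$ gives $\int(\sum_j\lambda_j)^2\le8J\omega^3+8J^2\omega^4\le2\omega^2$. The same bound holds for the $\bar\lambda_j$, by reflection. Since $8\omega^2\le\gamma/J^2$, (B.6) applies with $\sigma^2=\gamma/J^2$.

Take $x=\epsilon J\ell^{3/2}/n^2=\epsilon/(4J\sqrt\ell)$. Then $nx^2=\epsilon^2/(8J)$, and $x\le\gamma/J^2$ by (B.7). The right side of (B.6) is at most $4\exp(-c_1\epsilon^2J/(16\gamma))=4e^{-3J}$. A union bound over at most $4^J$ choices of signs proves (B.8).

*Step 2: all bandwidths.* On $[0,b_0]$ the function $\sum_jd_j(b)$ is continuous, non-decreasing and at most $2Jn^2\omega^2\le n^2$. Choose a set $\mathcal B\subset[0,b_0]$ of at most $2n^2$ points, including both endpoints, such that this function increases by at most $1$ between neighbouring points.

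If $b$ lies between neighbours $\beta<\beta'$, monotonicity in $b$ gives
$$
|W_b(t_j)-d_j(\beta)|\le|W_\beta(t_j)-d_j(\beta)|+|W_{\beta'}(t_j)-d_j(\beta')|+d_j(\beta')-d_j(\beta).
$$
Also $\epsilon J\ell^{3/2}\ge1$ by (B.7). So, except with probability at most $8n^2e^{-J}$, every $b\le b_0$ has some $\beta\in\mathcal B$ with
$$
\sum_j|W_b(t_j)-d_j(\beta)|\le3\epsilon J\ell^{3/2}.\tag{B.10}
$$

*Step 3: rounding the ranks.* The indices $N(t_j)$ in (B.5) are random, and they are now replaced by a short list of non-random ones. Let $\nu=\lfloor\sqrt\ell\rfloor\ge\sqrt\ell/2$. Call a sequence $m_0=0,m_1,\dots,m_{2J}$ of multiples of $\nu$ in $[0,n]$ *admissible* if
$$
\sum_{j=1}^{2J}|m_j-m_{j-1}-\ell|\le6J\sqrt\ell.
$$
By (B.7), $6J\sqrt\ell\le\ell/2$, so all gaps in an admissible sequence are at least $\ell/2$. The integers $z_j=(m_j-m_{j-1})/\nu$ satisfy $\sum_j|z_j-\ell/\nu|\le12J$. The number of admissible sequences is thus at most
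$$
e^{12J}\Big(\sum_{z\in\mathbb Z}e^{-|z-\ell/\nu|}\Big)^{2J}\le e^{12J}4^{2J}\le e^{15J}.
$$
Hoeffding's inequality and a union bound over signs give
$$
P\Big(\sum_{j=1}^{2J}|N(t_j)-N(t_{j-1})-\ell|\ge4J\sqrt\ell\Big)\le4^Je^{-4J}\le e^{-J}.
$$
Outside this event the rounded sequence $m_j=\nu\lfloor N(t_j)/\nu\rfloor$ is admissible.

*Step 4: the set.* Let $E^-$ be the union of $\{M\ge\epsilon\ell\}$ and the sets
$$
\Big\{v\in\Pi_n:\ \sum_j|Z_{m_j}(v)-d_j(\beta)|\le5\epsilon J\ell^{3/2}\Big\},
$$
over $\beta\in\mathcal B$ and admissible $(m_j)$. This set is closed.

Suppose that neither exceptional event of Steps 2 and 3 occurs, and let $0<b\le b_0$. If $M(V(b))<\epsilon\ell$, rounding changes $Z_{N(t_j)}(V(b))$ by at most $\epsilon\ell^{3/2}$ for each $j=1,\dots,2J$. Then (B.5) and (B.10) place $V(b)$ in one of the displayed sets. So $V(b)\in E^-$ in either case.

Finally, Lemma A.1 gives
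$$
\mathcal U_n(E^-)\le2n^{3/2}e^{-\epsilon^2\ell/(32J)}+2n^2\,e^{15J}\,n^{3/2}(200\epsilon)^J\le4n^{7/2}e^{-J},
$$
since $200\epsilon=e^{-16}$ and $\epsilon^2\ell/(32J)\ge\epsilon^2J/(64\gamma^3)\ge J$. ■

**Proof of Theorem 2.** Enlarging $C$ disposes of bounded $n$, so assume $n^{-1/5}<8^{-1/2}$. Choose $b_0$ with $\omega(b_0)=n^{-1/5}$ and take $E=E^+\cup E^-$ from Lemma 3. Both $n\omega^4$ and $\min(\omega^{-1},n^{1/3})$ equal $n^{1/5}$. The factor $n^4$ is absorbed by changing the constants. ■

**Proof of Lemma 4.** By Lemma 1, $\Delta(V(b))=-h(\tilde X)-E\ln q_b(X)$. Conditioning reduces entropy, and $h(X_1)\le0$ because $X_1\in[0,1]$. Thus
$$
h(\tilde X)\ge h(\tilde X\mid X_n)=(n-1)h(X_1)\ge-nE\ln f(X_1).
$$
The sample range is at most $1$ and $\hat f\le1/(2b)$, so Lemma 2 gives $q_b(X)\ge2b\,e^{-1/b}\prod_{i=1}^n\hat f(X_i;b)$. Therefore
$$
\Delta(V(b))\le nE\ln\frac{f(X_1)}{\hat f(X_1;b)}+\frac1b+\ln\frac1{2b}.\tag{B.11}
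$$

Let $f_b=f*k_b$. For fixed $x$, the variables $B_j=e^{-|x-X_j|/b}$ are independent and identically distributed in $(0,1]$, with mean $2bf_b(x)$. By symmetry,
$$
\frac1n=E\frac{B_1}{B_1+\dots+B_n}\ge2bf_b(x)\,E\frac1{1+B_2+\dots+B_n}.
$$
This says that $E[1/\hat f(X_1;b)\mid X_1=x]\le1/f_b(x)$. As $\ln y\le y-1$, the expectation in (B.11) is at most $\int f^2/f_b-1=\int(f_b-f)^2/f_b$.

The characteristic function of $k_b$ is $(1+b^2t^2)^{-1}$, so $f_b-f=b^2f''*k_b$. By the Cauchy–Schwarz inequality, $(f''*k_b)^2\le f_b\cdot\big((f''^2/f)*k_b\big)$, with $f''^2/f$ taken as zero outside $(0,1)$. Hence $\int(f_b-f)^2/f_b\le b^4\int_0^1f''^2/f$, as required. ■

**Proof of Theorem 3.** The inequalities of Bretagnolle–Huber and Pinsker (Tsybakov, 2009, Lemmas 2.6 and 2.5) read
$$
\Omega\ge\tfrac12e^{-\Delta},\qquad\Delta\ge2(1-\Omega)^2.\tag{B.12}
$$
Theorem 2 gives $\Omega_n^*\le2Ce^{-cn^{1/5}}$, and hence $\Delta_n^*\ge cn^{1/5}-\ln(4C)$. Theorem 1(c) gives $\Omega_n^*<1$, and hence $\Delta_n^*>0$, for each $n\ge4$. After decreasing $c$, the two bounds in (2) involving $c$ hold for all $n\ge4$.

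For the others, put $y=x(1-x)$ and $f=630y^4$ on $[0,1]$. Then $f''=630y^2(12-56y)$ and
$$
\int_0^1f''^2/f=630\int_0^1(12-56y)^2\,dx=15456.
$$
With $b=n^{-1/5}/9$, Lemma 4 and the inequality $\ln z\le z/e$ give
$$
\Delta(V(b))\le\Big(\frac{15456}{9^4}+9+\frac9{2e}\Big)n^{1/5}<14\,n^{1/5}.
$$
The lower bound on the overlap follows from (B.12). ■

**Proof of Corollary 1.** First, $\omega(b)/b$ is bounded above and away from zero for $b\le1$. The upper bound follows from
$$
\omega(b)^2\le\|f\|_\infty^2\int_0^\infty zK(-z/b)\,dz=\tfrac14\|f\|_\infty^2\,b^2\int x^2k(x)\,dx.
$$
For the lower bound, choose $z_0>0$ with $K(-z_0)\ge1/4$. Cover a fixed bounded interval of positive probability by $O(1/b)$ intervals of length $z_0b$. One of these has probability $p\ge c'b$, where $c'>0$ depends only on $f$ and $k$. Splitting it into halves of equal probability shows that $\omega(b)^2\ge p^2/16$.

Next, the data processing inequality gives $\Delta(V)+\ln2\ge P(V\in E)\ln(1/\mathcal U_n(E))$ for any Borel set $E$. By Lemma 3, whenever $p^-<1$,
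$$
\Delta(V(\hat b_n))+\ln2\ge\big(P(\hat b_n\le b_0)-p^-\big)\ln(1/p^-).
$$
The same holds with $p^+$ and the event $\{\hat b_n\ge b_0\}$.

For (a), the choices $b_0=\delta n^{-1/5}$ and $b_0=\delta^{-1}n^{-1/5}$ give, as $\delta\to0$,
$$
\limsup_nP(n^{1/5}\hat b_n\le\delta)=O(\delta),\qquad\limsup_nP(n^{1/5}\hat b_n\ge1/\delta)=O(\delta^4).
$$
For (b), choose $B$ with $P(\hat b_n\le Bn^{-1/4})\ge1/2$ for all large $n$, and take $b_0=Bn^{-1/4}$. Then $\ln(1/p^-)$ eventually exceeds a positive multiple of $n^{1/4}$. ■
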